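\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[round]{natbib}
\usepackage[ruled,section]{algorithm}
\usepackage{algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\let\hat\widehat
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\cL{\mathcal{L}}
\def\cQ{\mathcal{Q}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\cJ{\mathcal{J}}
\def\F{\mathrm{F}}
\def\Var{\operatorname{Var}}
\def\Cov{\operatorname{Cov}}
\def\dv{\operatorname{div}}
\def\tr{\operatorname{tr}}
\def\dist{\operatorname{dist}}
\def\spn{\operatorname{span}}

\begin{document}

\title{Tree-Dependent Component Analysis in Polynomial Time}
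\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of finding a linear transformation under which a high dimensional random vector follows a tree structured graphical model. Bach and Jordan introduced this generalization of independent component analysis in 2002, and to our knowledge no polynomial time guarantee has been available for it. We give an algorithm that recovers the tree exactly, and the transformation to accuracy $\epsilon$, from independent observations. Its time and sample size are polynomial in the dimension and in $1/\epsilon$. The model is nonparametric: we assume bounded degree, smooth potentials, a Poincar\'e inequality, and a linear independence condition on third derivatives. The guarantee extends to all graphs of bounded degree. The algorithm alternates between estimating the score function and searching for rank one matrices in the span of its Jacobians. We prove that every round halves the total error, so no initial estimate is needed. For forests we also obtain a polynomial time density estimator.
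\end{abstract}

\tableofcontents

\section{Introduction}

Conditional independence depends on the choice of coordinates. A random vector $S=(S_1,\ldots,S_d)$ may have a very sparse undirected graph while a linear mixture
\begin{equation}\label{eq.model}
X=AS+\mu
\end{equation}
has no conditional independence relations at all. In independent component analysis (ICA) the graph of $S$ is empty, and the task is to recover the invertible matrix $A$ from observations of $X$ \citep{Comon}. That problem has polynomial time algorithms under quantitative forms of non-Gaussianity \citep{FJK,AGMS,GVX}.

\citet{BJ02,BJ03} proposed letting the graph of $S$ be an unknown tree or forest, and called the resulting problem \emph{tree-dependent component analysis} (TCA). If $A$ is known, the tree can be found by the method of \citet{ChowLiu}. Bach and Jordan alternate this step with gradient descent in $A^{-1}$ on a nonconvex contrast function, with no guarantee of reaching the global optimum. We know of no algorithm that provably solves TCA from independent observations in polynomial time, even when the tree is known to be a path.

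Here we give such an algorithm, and it is not limited to trees. Suppose that $S$ has a smooth positive density that factors over a graph $G$ of bounded degree, and that the conditions of Section~\ref{sec.assump} hold. Using $(d/\epsilon)^{O(1)}$ observations and operations, the algorithm returns a graph $\hat G$ and a matrix $\hat W$ such that, with high probability and after relabeling,
\begin{equation}
\hat G=G\qquad\text{and}\qquad \|\hat WA-T\|_\F\le\epsilon .
\end{equation}
The matrix $T$ is well conditioned and accounts for an ambiguity that no method can remove. For a tree, it rescales the coordinates and adds to each leaf a multiple of its neighbor. Nothing is assumed about $A$ beyond invertibility, and the potentials need not belong to a parametric family. The exponent of the polynomial depends on the degree bound and the regularity constant.

The provable algorithms for ICA rest on the vanishing of mixed cumulants, or of mixed derivatives of the log characteristic function. Extensions to dependent sources have also used exact identities among moments or cumulants; see \citet{VX} for independent subspaces, and \citet{MZ} and \citet{RSZ} for weaker notions such as mean independence. In a connected tree model the mixed cumulants are typically all nonzero. The sparse object is the Hessian of the log density, and estimating it is a nonparametric problem in $d$ dimensions. Polynomials of fixed degree leave a constant error in each of the $d$ coordinates of the score, while polynomials of growing degree take superpolynomial time. Low dimensional smoothing would be accurate, but only in the coordinates that we are trying to find.

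Our main observation is that these two estimators succeed when they are used together. Each maximal clique $Q$ of $G$ corresponds to a low dimensional subspace. Suppose that it is currently known to accuracy $\ell_Q\le1$. We regress the score on polynomials of a fixed degree, and on local linear functions whose windows are placed using the current subspaces. For each clique, the first family has squared error $\theta^2$, where $\theta$ is a small constant, and the second has squared error $O(\ell_Q^4)$. From the fitted score we then compute new subspaces, losing only a factor $C$ that depends on neither $d$ nor $\theta$. Apart from sampling error, the new accuracies satisfy
\begin{equation}\label{eq.idea}
\sum_Q(\ell_Q')^2\;\le\;C\sum_Q\min\{\theta^2,\ell_Q^4\}\;\le\;C\theta\sum_Q\ell_Q^2 .
\end{equation}
When $C\theta\le1/2$ this is a contraction from every starting point. Individual cliques may be lost in a given round, since only the sum is controlled. Most of the analysis goes into showing that $C$ is free of the dimension.

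Several ingredients come from earlier work. The regression is score matching \citep{Hyv}. The Hessian of the log density was used for ICA by \citet{Lin} and \citet{Theis}. \citet{FVD} identify sums of ridge functions by searching for rank one matrices in a span of Hessians, and \citet{BMWS} use derivatives to find a rotation that gives a function a sparse additive decomposition. Both of those papers have access to values or derivatives of the function. Our starting points for the rank one search use the Gaussian rounding and spectral truncation ideas of \citet{MSS} and \citet{SS}. What we add is the contraction \eqref{eq.idea}, together with the dimension-free estimates behind it.

Section~\ref{sec.notation} describes the model and its ambiguity. Section~\ref{sec.method} gives the algorithm, and Section~\ref{sec.theory} gives the assumptions and the recovery theorem. Section~\ref{sec.density} treats density estimation for forests. The longer proofs are in the appendix.

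\section{Preliminaries and Notation}\label{sec.notation}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\F$ for the Frobenius norm of a matrix or linear map. The space $\mathbb S^d$ of symmetric matrices carries the inner product $\langle B,B'\rangle=\tr(BB')$. We set $u\odot v=(uv^T+vu^T)/2$, and $P^\perp=I-P$ for an orthogonal projector $P$. The distance between two subspaces is the operator norm of the difference of their projectors.

Let $G$ be a graph on $V=\{1,\ldots,d\}$, $d\geq2$, with maximum degree at most $\Delta$. We write $i\sim j$ for adjacency. Let $\cQ$ be the family of maximal cliques, including isolated vertices. Each clique has at most $r=\Delta+1$ vertices, and each vertex lies in at most $2^\Delta$ cliques. The vector $S$ has density $e^{-F}$ on $\R^d$, where
\begin{equation}\label{eq.factor}
F(s)=\sum_{Q\in\cQ}f_Q(s_Q).
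\end{equation}
We observe independent copies of the vector $X$ in \eqref{eq.model}. The graph, the potentials $f_Q$, and the parameters $A$ and $\mu$ are all unknown.

\begin{definition}
Let $J_i$ be the intersection of the maximal cliques that contain $i$. An invertible matrix $T$ is \emph{admissible} if $T_{ij}=0$ whenever $j\notin J_i$.
\end{definition}

If $T$ is admissible and $Q\in\cQ$, then $(Ts)_Q=T_{QQ}s_Q$, and $T_{QQ}$ is invertible because $T$ is block triangular. So the density of $TS$ also has the form \eqref{eq.factor}, and the pairs $(A,S)$ and $(AT^{-1},TS)$ produce the same data. In a forest, $J_i=\{i\}$ unless $i$ is a leaf, in which case $J_i$ also contains the neighbor of $i$. These are the indeterminacies noted by \citet{BJ03}.

Let $W=A^{-1}$ have rows $w_1,\ldots,w_d$. Our assumptions will be invariant under translations of $S$, so we take $S=WX$. If $p$ is the density of $X$, the \emph{score} and its Jacobian are
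\begin{equation}
\psi(x)=-\nabla\log p(x)=W^T\nabla F(Wx),\qquad H(x)=\nabla\psi(x)=W^T\nabla^2F(Wx)W .
\end{equation}
For $J\subset V$ put $U_J=\spn\{w_i:i\in J\}$, and define
\begin{equation}
\cL_G=\{B\in\mathbb S^d: B_{ij}=0\text{ if }i\ne j\text{ and }i\not\sim j\},\qquad \cL=W^T\cL_GW .
\end{equation}
Let $P$ be the orthogonal projector of $\mathbb S^d$ onto $\cL$. The algorithm uses two facts, both immediate from the definitions. First, $H(x)\in\cL$ for every $x$. Second, $uu^T\in\cL$ if and only if $u\in U_Q$ for some $Q\in\cQ$.

\section{Estimating the Transformation and the Graph}\label{sec.method}

The algorithm has a tolerance $\tau\in(0,1/2)$. We use $c$ and $C$ for positive constants that depend only on $\Delta$ and on the constant $K$ of Assumption~\ref{assump}; their values may differ between occurrences. A quantity is \emph{polynomial} if it is at most $(d/\tau)^C$. The constants $k,k_0,b,\rho,c_0,c_1$ below are fixed in the analysis.

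Each use of the data takes a fresh batch of $n$ observations, and $\E_n$ denotes the average over that batch. We count arithmetic operations on real numbers. Eigendecomposition and minimization of a convex quadratic over a ball are treated as polynomial time primitives.

We first standardize $X$ using the sample mean and covariance of one batch. From then on $X$, $W$, $\psi$ and $\cL$ refer to the standardized vector. The algorithm maintains a list $\Lambda$ of vectors of norm at most 2, which should come to contain an approximate basis of each $U_Q$. The list may contain many irrelevant vectors as well.

\begin{algorithm}[ht]
\caption{\ \ Dependent Component Analysis}\label{alg.main}
\begin{algorithmic}[1]
\STATE Standardize the data and set $\Lambda=\emptyset$.
\FOR{$\lceil\log_2(2^\Delta d/\tau)\rceil+1$ rounds}
\STATE Fit a score estimate $\hat\psi$ using features built from $\Lambda$ (Step 1).
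\STATE Compute an estimate $\hat P$ of $P$ from $\hat\psi$ (Step 2).
\STATE Replace $\Lambda$ by a new list computed from $\hat P$ (Step 3).
\ENDFOR
\STATE Assemble $\hat W$ and $\hat G$ from $\hat P$ and $\Lambda$ (Step 4).
\STATE \textbf{Output} $\hat G$, and $\hat W$ composed with the standardizing matrix.
\end{algorithmic}
\end{algorithm}

\subsection{Step 1: Estimating the score}

Let $h$ be a bandwidth such that $1/h$ is an integer. For $j\le r$ and a grid point $z\in h\mathbb Z^j\cap[-1/h,1/h]^j$, define the tent function
\[
\kappa_z(y)=\prod_{l=1}^j\bigl(1-|y_l-z_l|/h\bigr)_+ .
\]
These functions sum to one on $[-1/h,1/h]^j$ and to at most one elsewhere. The feature vector $\phi(x)$ consists of
\begin{enumerate}
\item all monomials in $x$ of degree at most $k$;
\item all functions $\kappa_z(\hat Ux)\,q(x)$, where $\hat U$ is a matrix with $j\le r$ rows taken from $\Lambda$, and $q\in\{1,x_1,\ldots,x_d\}$.
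\end{enumerate}
For a radius $R$, we set $\hat\psi=\hat\Theta\phi$, where
\begin{equation}\label{eq.sm}
\hat\Theta\in\operatorname*{arg\,min}_{\|\Theta\|_\F\le R}\ \E_n\bigl[\,|\Theta\phi(X)|^2-2\dv(\Theta\phi)(X)\bigr].
\end{equation}
We do not require $\hat\psi$ to be a gradient. This lets us approximate each coordinate of the score separately, so that errors from distant cliques cannot reinforce one another.

\subsection{Step 2: Estimating the span of the Hessians}

Let $m(x)$ be the vector of nonconstant monomials of degree at most $k_0$, and let $\nabla m$ be its Jacobian. Define test functions by
\begin{equation}
(g_1,\ldots,g_N)^T=\hat\Gamma^{-1/2}m,\qquad \hat\Gamma=\E_n[\nabla m\,\nabla m^T]+d^{-1}I .
\end{equation}
Let $\hat M_a\in\mathbb S^d$ be the symmetric part of the sample covariance between the scalar $g_a(X)$ and the matrix $\nabla\hat\psi(X)$. Let $\hat\cM:\R^N\to\mathbb S^d$ be the linear map with columns $\hat M_a$. We take $\hat P$ to be the projector onto the left singular vectors of $\hat\cM$ whose singular values exceed $\gamma/2$. Here $\gamma$ is the constant in Lemma~\ref{lem.gap}.

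\subsection{Step 3: Finding rank one matrices}

Let $B_1,B_2,\ldots$ be an orthonormal basis of the range of $\hat P$. Let $\Pi$ be the projector of $\R^d$ onto the eigenvectors of $\sum_aB_a^2$ with eigenvalue at most $b^2$. Draw a standard Gaussian element $\Xi$ of $\mathbb S^d$, and compute a unit eigenvector for the largest eigenvalue of $\Pi\hat P(\Xi)\Pi$. Taking $v_0$ to be this vector, and also its negative, iterate
\begin{equation}\label{eq.newton}
v_{t+1}=v_t+z_t,\qquad z_t\in\operatorname*{arg\,min}_{|z|\le2^{-t}\rho}\bigl\|\hat P^\perp(v_tv_t^T+2v_t\odot z)\bigr\|_\F
\end{equation}
for $t_*=\lceil\log_2(2^\Delta d/\tau)\rceil$ steps. Repeat this for polynomially many independent draws of $\Xi$. The new list consists of all the iterates. We will have $\rho\le1/8$, so their norms lie in $[1/2,2]$. The old list is discarded, so the size of the list does not grow from round to round.

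\subsection{Step 4: Assembling the graph}

Let $\eta$ be an accuracy parameter. Say that one subspace is \emph{almost contained} in another if each of its unit vectors is within distance $c_1$ of the other.
\begin{enumerate}
\item[(a)] Consider every tuple of at most $r$ vectors from $\Lambda$ that is linearly independent with smallest singular value at least $c_0/2$. Compute an orthonormal basis $(v_a)$ of its span. Call the span a \emph{candidate} if $\|\hat P^\perp(v_a\odot v_{a'})\|_\F\le C\eta$ for all $a,a'$.
\item[(b)] Scan the candidates in order of decreasing dimension. Keep each one that is not almost contained in a candidate already kept.
\item[(c)] Form the distinct nonzero intersections of at most $r$ kept subspaces.
\item[(d)] Within each intersection, take the orthogonal complement of the smaller intersections that it contains, and choose an orthonormal basis of this complement.
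\end{enumerate}
The vectors chosen in (d) are the rows of $\hat W$. Two rows are adjacent in $\hat G$ if the intersections that produced them lie in a common kept subspace. Since the subspaces are approximate, all inclusions are decided by almost containment. The operations in (c) and (d) are carried out by thresholding the eigenvalues of the matrices in \eqref{eq.cap} and \eqref{eq.minus}.

\section{Statistical Properties}\label{sec.theory}

\subsection{Assumptions on the sources}\label{sec.assump}

\begin{assumption}\label{assump}
There is a constant $K\ge1$ for which the following hold.
\begin{enumerate}
\item[(A1)] Each $f_Q$ is four times continuously differentiable, and its partial derivatives of orders two, three and four are bounded by $K$ in absolute value.
\item[(A2)] $\Var g(S)\le K\,\E|\nabla g(S)|^2$ for all locally Lipschitz $g$.
\item[(A3)] For all $B\in\cL_G$,
\[
\sum_{i=1}^d\E\Bigl(\sum_{j,l}B_{jl}\,\partial_i\partial_j\partial_lF(S)\Bigr)^2\ge\frac1K\|B\|_\F^2 .
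\]
\end{enumerate}
\end{assumption}

Condition (A2) is a Poincar\'e inequality. It holds if $\nabla^2F\succeq I/K$ \citep{BL76}, but it does not require log-concavity. Condition (A3) plays the role of non-Gaussianity in ICA. When $G$ is empty, it says that the third derivative of each log density is bounded away from zero in mean square. Some such condition is needed. For example, a random walk with independent steps is Markov on a path, but it is also a linear image of independent variables, so its graph cannot be identified.

Each term in (A3) involves only one vertex and its neighbors. The next result gives a local criterion for forests. It also shows that the assumptions hold, uniformly in $d$, on an open set of potentials for every graph of bounded degree.

\begin{proposition}\label{prop.example}
(a) Let $G$ be a forest. Suppose that for every $i$, the functions $\partial_i^3F$, $\partial_i^2\partial_jF$ and $\partial_i\partial_j^2F$, with $j\sim i$, have a second moment matrix whose eigenvalues are at least $1/K$. Then (A3) holds.

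(b) Let $G$ be any graph of maximum degree at most $\Delta$, let $\lambda>0$, and up to an additive constant let
\[
F(s)=\sum_i(s_i^2+\cos s_i)+\lambda\sum_{\{i,j\}:\,i\sim j}\Bigl(\tfrac12(s_i-s_j)^2+\cos(s_i-s_j)\Bigr)+\sum_{Q\in\cQ}h_Q(s_Q).
\]
Suppose that the $h_Q$ have continuous derivatives of orders two to four, bounded by a small enough constant depending on $\Delta$ and $\lambda$. Then Assumption~\ref{assump} holds with $K$ depending only on $\Delta$ and $\lambda$.
\end{proposition}

Assumption~\ref{assump} is in force from now on.

\begin{lemma}\label{lem.white}
For polynomial $n$, with probability at least $1-\tau$, the standardized vector satisfies $\|W\|\le C$, $\|W^{-1}\|\le C$, and $\E e^{c|u^TX|}\le C$ for all unit vectors $u$.
\end{lemma}

We condition on this event. In the lemmas below, probabilities are conditional on all earlier steps, and $\E$ is taken over a new observation.

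\subsection{Analysis of one round}

To measure the quality of a list, we fix a basis of each $U_Q$ whose members involve every vertex of $Q$. For $i\in Q$, let $y_{Q,i}$ be the unit vector in the direction of $w_i+\sum_{j\in Q}w_j$, and let
\[
\mathcal B_{Q,i}=\{u\in U_Q:|u-y_{Q,i}|\le\rho_0\}.
\]
Both $W$ and the $|Q|\times|Q|$ matrix $I+\mathbf 1\mathbf 1^T$ have singular values in $[c,C]$. We can therefore choose constants $\rho_0,c_0\in(0,1)$ such that
\begin{enumerate}
\item[(B1)] every $u\in\mathcal B_{Q,i}$ equals $\sum_{j\in Q}\alpha_jw_j$ with all $\alpha_j\ge c_0$;
\item[(B2)] every choice of $u_i\in\mathcal B_{Q,i}$, $i\in Q$, is a basis of $U_Q$ with smallest singular value at least $c_0$.
\end{enumerate}

\begin{definition}
The \emph{error} of a list $\Lambda$ is $\cE(\Lambda)=\sum_{Q\in\cQ}\ell_Q^2$, where
\[
\ell_Q=\min\Bigl\{1,\ \max_{i\in Q}\ \min_{v\in\Lambda}\dist(v,\mathcal B_{Q,i})\Bigr\}.
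\]
In particular, $\cE(\emptyset)=|\cQ|\le2^\Delta d$.
\end{definition}

The following three lemmas correspond to the three steps of a round.

\begin{lemma}[Score]\label{lem.score}
Fix $\theta\in(0,1)$, and let $\Lambda$ be a list of polynomial size. There are $k=k(\theta,\Delta,K)$ and polynomial values of $1/h$, $R$ and $n$ such that, with probability at least $1-\tau$,
\[
\E|\hat\psi(X)-\psi(X)|^2\le C\theta\,\cE(\Lambda)+\tau .
\]
The exponents of these polynomials may depend on $\theta$, but the displayed constant $C$ does not.
\end{lemma}

\begin{lemma}[Span]\label{lem.span}
There is a constant $k_0$ such that, for polynomial $n$ and with probability at least $1-\tau$,
\[
\|\hat P-P\|_\F^2\le C\,\E|\hat\psi(X)-\psi(X)|^2+\tau .
\]
The displayed constant $C$ does not depend on the features used in Step 1.
\end{lemma}

\begin{lemma}[Directions]\label{lem.list}
There are constants $b$ and $\rho$ such that, for every orthogonal projector $\hat P$ on $\mathbb S^d$, the list produced in Step 3 satisfies
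\[
\cE(\Lambda)\le C\|\hat P-P\|_\F^2+\tau
\]
with probability at least $1-\tau$.
\end{lemma}

None of these lemmas requires its input to be accurate. This matters in the early rounds, when $\|\hat P-P\|_\F^2$ can be of order $d$ and $\hat P$ can have the wrong rank.

\subsection{Recovery of the transformation and the graph}

\begin{lemma}[Assembly]\label{lem.assemble}
Suppose that $\|\hat P-P\|_\F\le\eta$ and $\cE(\Lambda)\le\eta^2$, where $\eta\le c/d$. Then Step 4 produces exactly $d$ rows. After relabeling them, $\hat G=G$ and
\[
\|\hat WW^{-1}-T\|_\F\le Cd\sqrt\eta
\]
for an admissible matrix $T$ with $\|T\|\le C$ and $\|T^{-1}\|\le C$.
\end{lemma}

\begin{theorem}[Polynomial time recovery]\label{thm.main}
For every $\Delta$ and $K$ there is a constant $C$ with the following property. Let $G$ have maximum degree at most $\Delta$, let $S$ satisfy \eqref{eq.factor} and Assumption~\ref{assump}, and let $X=AS+\mu$ with $A$ invertible. Given $\epsilon\in(0,1/2)$, Algorithm~\ref{alg.main} uses at most $(d/\epsilon)^C$ observations and operations. With probability at least $1-\epsilon$, after a relabeling of the output coordinates,
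\[
\hat G=G\qquad\text{and}\qquad\|\hat WA-T\|_\F\le\epsilon
\]
for an admissible matrix $T$ with $\|T\|\le C$ and $\|T^{-1}\|\le C$.
\end{theorem}

\begin{proof}
Let $\hat P_t$ and $\Lambda_t$ be the results of round $t$, with $\Lambda_0=\emptyset$. By Lemmas~\ref{lem.score}--\ref{lem.list}, with probability at least $1-3\tau$,
\[
\max\bigl\{\|\hat P_{t+1}-P\|_\F^2,\ \cE(\Lambda_{t+1})\bigr\}\le C_*\bigl(\theta\,\cE(\Lambda_t)+\tau\bigr),
\]
where $C_*\ge1$ does not depend on $\theta$. Choose $\theta=1/(2C_*)$. This fixes $k$ as a function of $\Delta$ and $K$. By induction, both quantities on the left are at most $2^{-(t+1)}2^\Delta d+2C_*\tau$.

After the last round, the hypotheses of Lemma~\ref{lem.assemble} therefore hold with $\eta=(3C_*\tau)^{1/2}$, provided that $\tau=c(\epsilon/d)^4$ for a small enough $c$. The error in that lemma is then at most $\epsilon$. The matrix $\hat WW^{-1}$ in standardized coordinates equals $\hat WA$ in the original ones. The total failure probability is at most $C\tau\log(d/\tau)\le\epsilon$.

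Finally, the lists have polynomial size, and $r$, $k$ and $k_0$ are constants. Hence there are polynomially many features, test functions and tuples, and every step takes polynomial time.
\end{proof}

For a forest, the theorem recovers every component that is not a leaf up to scale, and every leaf up to scale and a multiple of its neighbor. When $G$ is a disjoint union of cliques, it recovers independent subspaces of bounded dimension. It also applies to graphs with cycles, such as lattices.

\section{Density Estimation for Transformed Forests}\label{sec.density}

A density that factors over a forest is determined by its univariate and bivariate marginals. When the coordinates are known, it can be estimated by substituting kernel estimates of these marginals \citep{Liu} or histograms \citep{GKW}. We apply the histogram version in the estimated coordinates.

Let $Y=\hat W(X-\hat\mu)$, where $X$ is the original observation and $\hat\mu$ is the sample mean used for standardization. Root each tree of $\hat G$, and let $\pi(i)$ be the parent of $i$. From a fresh batch, form a histogram $q_i$ of $Y_i$ for each root, and a histogram $q_i$ of $(Y_i,Y_{\pi(i)})$ for each other vertex. Define
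\begin{equation}
q(y)=\prod_{i\text{ a root}}q_i(y_i)\prod_{i\text{ not a root}}q_i(y_i\mid y_{\pi(i)}),\qquad \hat p(x)=|\det\hat W|\,q\bigl(\hat W(x-\hat\mu)\bigr).
\end{equation}
When a conditioning bin is empty, we take the conditional density to be uniform on $[0,1]$.

\begin{corollary}[Density estimation]\label{cor.density}
Assume the conditions of Theorem~\ref{thm.main}, and let $G$ be a forest. With $(d/\epsilon)^C$ observations and operations, one can compute a density $\hat p$ of this form that is within $\epsilon$ of the density of $X$ in $L_1$, with probability at least $1-\epsilon$.
\end{corollary}

\section{Conclusion}

We have shown that tree-dependent component analysis can be solved in polynomial time for smooth, nondegenerate sources of bounded degree that satisfy a Poincar\'e inequality. The same holds for graphs with cycles. A crude global approximation of the score and an accurate local one together reduce the total error by a constant factor in every round.

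The result has limits. The exponent depends on $\Delta$ and $K$ through a compactness argument, and we expect it to be large, so we do not claim that the algorithm is practical as stated. Trees of unbounded degree are not covered. Condition (A3) is sufficient for identifiability, but we do not claim that it is necessary. We also leave open the optimal dependence of the sample size on $d$ and $\epsilon$.

\appendix
\section{Proofs}

\subsection{Basic estimates and proof of Lemma \ref{lem.white}}

We use three published inequalities.
\begin{enumerate}
\item[(I1)] Under (A2), every 1-Lipschitz function $g$ satisfies $\E\exp\{(g(S)-\E g(S))/\sqrt K\}\le3$ \citep{BL97}.
\item[(I2)] For fixed $A_a\in\mathbb S^d$ and independent standard normal variables $\xi_a$, we have $\E\|\sum_a\xi_aA_a\|\le\|\sum_aA_a^2\|^{1/2}\sqrt{2\log2d}$ \citep[Theorem 4.1.1]{Tropp}.
\item[(I3)] Suppose that $A_0\succeq0$ has no eigenvalue in $(0,a)$, and that $A_1$ is symmetric with $\|A_1-A_0\|\le e\le a/4$. Then the eigenvectors of $A_1$ with eigenvalue below $a/2$ span a subspace within $4e/a$ of $\ker A_0$. Also, if $|y|=1$ and $\|A_1-yy^T\|\le e$, then a top unit eigenvector of $A_1$ is within $3e$ of $y$ or of $-y$ \citep{DK,YWS}.
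\end{enumerate}

By (A1) and the degree bound, the rows of $\nabla^2F$ have bounded absolute sums. Thus $\|\nabla^2F\|\le C$, and $\nabla F$ grows at most linearly. By (I1), $S$ has moments of all orders. We may therefore integrate by parts:
\begin{equation}\label{eq.ibp}
\E[g\,\psi]=\E[\nabla g]
\end{equation}
for every locally Lipschitz $g$ such that $g$ and $\nabla g$ have polynomial growth. For a continuously differentiable vector field $v$ with the same growth, put $\mathcal Dv=\psi^Tv-\dv v$. Then
\begin{equation}\label{eq.div}
\E[v^T\nabla g]=\E[g\,\mathcal Dv],\qquad \E(\mathcal Dv)^2=\E[v^THv]+\E\tr\bigl((\nabla v)^2\bigr).
\end{equation}
The first identity follows from \eqref{eq.ibp}. For the second, we may assume by mollification that $v$ is smooth. Taking $g=\mathcal Dv$ in the first identity gives
\[
\E(\mathcal Dv)^2=\E\Bigl[v^THv+\sum_{i,j}\psi_jv_i\partial_iv_j-v^T\nabla\dv v\Bigr].
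\]
By \eqref{eq.ibp}, the middle term has expectation $\E[\tr((\nabla v)^2)+v^T\nabla\dv v]$, as required. The same identities hold for $S$, with $\nabla F$ and $\nabla^2F$ in place of $\psi$ and $H$. In particular, $\E\nabla F=0$ and $\E[\nabla F\nabla F^T]=\E\nabla^2F\preceq CI$.

We also need a bound for sums of local functions. If $Y(s)=\sum_Q\sum_{i,j\in Q}B_{ij}h_{Qij}(s_Q)$, then each partial derivative of $Y$ involves a bounded number of terms. By Cauchy--Schwarz,
\begin{equation}\label{eq.local}
|\nabla Y|^2\le C\sum_Q\sum_{i,j\in Q}B_{ij}^2|\nabla h_{Qij}|^2,\qquad
\|\nabla^2Y\|_\F^2\le C\sum_Q\sum_{i,j\in Q}B_{ij}^2\|\nabla^2h_{Qij}\|_\F^2 .
\end{equation}
Each pair $(i,j)$ occurs at most $2^\Delta$ times in these sums.

\begin{proof}[Proof of Lemma~\ref{lem.white}]
For a unit vector $u$, integration by parts gives $\Cov(u^TS,u^T\nabla F)=1$. Hence $\Var(u^TS)\ge c$. Together with (A2), this shows that $cI\preceq\Cov(S)\preceq KI$.

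By (I1), the coordinates of $Z=\Cov(S)^{-1/2}(S-\E S)$ have bounded fourth moments. By Chebyshev's inequality, for polynomial $n$, the sample mean $\bar Z$ and sample covariance $\hat\Sigma_Z$ are within $1/10$ of $0$ and $I$ with probability at least $1-\tau$. The standardized observation equals $O\hat\Sigma_Z^{-1/2}(Z-\bar Z)$ for an orthogonal matrix $O$. Its mean therefore has norm at most one, and its covariance lies between $I/2$ and $2I$. The bounds on $W$ follow from $\Cov(S)=W\Cov(X)W^T$. The exponential moment bound then follows from (I1).
\end{proof}

In standardized coordinates we thus have $\|H\|\le C$ and $|\E S|\le C$, and $X$ satisfies a Poincar\'e inequality with constant $C$.

\subsection{Polynomial approximation}

\begin{lemma}\label{lem.poly}
For every $\theta>0$ and $j\le r$ there is a finite set of polynomials on $\R^j$, depending only on $\theta$, $\Delta$ and $K$, with the following property. Let $f$ be twice continuously differentiable, with $f(0)=0$ and with first and second partial derivatives bounded by $K$. Then some $q$ in the set satisfies
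\[
\E\bigl[(f-q)^2(S_Q)+|\nabla(f-q)|^2(S_Q)\bigr]\le\theta^2
\]
for every clique $Q$ of size $j$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem.white} and H\"older's inequality, $\E e^{2a|S_Q|}\le C$ for a constant $a>0$. Consider the Banach space of continuously differentiable functions on $\R^j$ for which $(|f|+|\nabla f|)e^{-a|y|}$ vanishes at infinity, normed by the supremum of this quantity.

Polynomials are dense in this space, by the following classical argument. By the Hahn--Banach and Riesz theorems, a bounded linear functional has the form
\[
f\mapsto\int f\,d\nu_0+\sum_l\int\partial_lf\,d\nu_l,\qquad\text{with }\int e^{a|y|}d|\nu_l|<\infty .
\]
Its value at $e^{\mathrm i\xi^Ty}$ is analytic in $\xi$ for $|\operatorname{Im}\xi|<a$. If the functional vanishes on polynomials, this analytic function vanishes to all orders at zero, and hence identically. By Fourier inversion, the functional vanishes on smooth functions of compact support. These are dense, so the functional is zero.

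The functions in the statement form a relatively compact subset of the space, by the Arzel\`a--Ascoli theorem. Cover this subset by finitely many balls of radius $c\theta$ centered at polynomials. The centers have the required property.
\end{proof}

Since the set is finite, its degrees and coefficients are bounded in terms of $\theta$, $\Delta$ and $K$. The monomial coefficients of a product $\prod_{l=1}^t(u_l^Tx)$ have Euclidean norm at most $\sqrt{t!}\prod_l|u_l|$. So the coefficient vector of $x\mapsto q((Wx)_Q)$ is also bounded in terms of $\theta$, $\Delta$ and $K$.

\subsection{Proof of Lemma \ref{lem.score}}

Write
\[
\partial_iF(s)=\partial_iF(0)+\sum_{Q\ni i}f_{Q,i}(s_Q),\qquad f_{Q,i}=\partial_if_Q-\partial_if_Q(0).
\]
Since $\E\partial_iF(S)=0$ and $|f_{Q,i}(s_Q)|\le C|s_Q|$, we have $|\partial_iF(0)|\le C$. We approximate each $f_{Q,i}$ in one of two ways.

First, Lemma~\ref{lem.poly} gives a polynomial of degree at most $k(\theta,\Delta,K)$ with mean squared error at most $\theta^2$.

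Second, suppose that $\ell_Q<1$. Choose a matrix $U$ with one row from each $\mathcal B_{Q,j}$, $j\in Q$, and a matrix $\hat U$ with rows in $\Lambda$, such that corresponding rows differ by at most $\ell_Q$. By (B2), we can write $f_{Q,i}((Wx)_Q)=f(Ux)$, where $f(0)=0$ and the first and second derivatives of $f$ are bounded by $C$. Put
\[
\tilde f(x)=\sum_z\kappa_z(\hat Ux)\bigl[f(z)+\nabla f(z)^T(Ux-z)\bigr].
\]
The bracket is affine in $x$. Thus $\tilde f$ is a linear combination of features, even though $U$ is unknown, and its coefficients are bounded by $C/h$.

Let $\sigma(x)=\sum_z\kappa_z(\hat Ux)$. If $\kappa_z(\hat Ux)>0$, then $|Ux-z|\le\sqrt r\,h+|(U-\hat U)x|$. Taylor's theorem gives
\[
|\tilde f(x)-\sigma(x)f(Ux)|\le C\bigl(h^2+|(U-\hat U)x|^2\bigr).
\]
Moreover, $\sigma(x)=1$ unless $|\hat Ux|>1/h$, so $(1-\sigma(x))|f(Ux)|\le Ch|\hat Ux||Ux|$. Unit linear forms in $X$ have bounded fourth moments. Therefore
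\[
\E\bigl(\tilde f(X)-f(UX)\bigr)^2\le C(h^2+\ell_Q^4).
\]

Use the second approximation when $\ell_Q^4<\theta^2$, and the first otherwise. Sum over the at most $2^\Delta$ cliques containing each $i$, add $\partial_iF(0)$, and multiply the resulting vector by $W^T$. This gives a matrix $\Theta^*$ with
\begin{equation}\label{eq.approx}
\E|\Theta^*\phi-\psi|^2\le C\sum_Q\min\{\theta^2,\ell_Q^4\}+Cdh^2\le C\theta\,\cE(\Lambda)+Cdh^2,
\end{equation}
where $C$ does not depend on $\theta$. Choose $h$ so that the last term is at most $\tau/2$. The coefficient bounds above give a polynomial bound on $\|\Theta^*\|_\F$, which we take as $R$.

By \eqref{eq.ibp}, the expectation of the objective in \eqref{eq.sm} is $\E|\Theta\phi-\psi|^2-\E|\psi|^2$. Uniformly over $\|\Theta\|_\F\le R$, the objective differs from its expectation by at most
\[
R^2\|(\E_n-\E)\phi\phi^T\|_\F+2R\|(\E_n-\E)\nabla\phi\|_\F .
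\]
There are polynomially many features, and the features and their gradients have polynomial fourth moments. By Chebyshev's inequality, for polynomial $n$, this difference is at most $\tau/4$ with probability at least $1-\tau$. In that case $\E|\hat\psi-\psi|^2\le\E|\Theta^*\phi-\psi|^2+\tau/2$, and \eqref{eq.approx} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem.span}}

Let $\Gamma=\E[\nabla m\nabla m^T]$. For polynomial $n$, with probability at least $1-\tau/2$,
\begin{equation}\label{eq.gram}
\Gamma\preceq\hat\Gamma\preceq\Gamma+2d^{-1}I .
\end{equation}
We work on this event. Let $M_a=\Cov(g_a(X),H(X))$, which lies in $\cL$, and let $\cM$ be the map with columns $M_a$. The first auxiliary lemma shows that differentiating the score costs only a constant factor, after testing against the $g_a$.

\begin{lemma}\label{lem.bessel}
If $f$ is locally Lipschitz, and $f$ and $\nabla f$ have polynomial growth, then
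\[
\sum_a|\Cov(g_a,\nabla f)|^2\le C\,\E f^2 .
\]
\end{lemma}

\begin{proof}
Let $\beta_a=\Cov(g_a,\nabla f)\in\R^d$ and $\beta^2=\sum_a|\beta_a|^2$. Define the vector field $v=\sum_a\beta_a(g_a-\E g_a)$. Applying the left inequality in \eqref{eq.gram} to each coordinate of $v$ gives $\E\|\nabla v\|_\F^2\le\beta^2$. The Poincar\'e inequality then gives $\E|v|^2\le C\beta^2$. By \eqref{eq.div}, $\E(\mathcal Dv)^2\le C\beta^2$, and so
\[
\beta^2=\E[v^T\nabla f]=\E[f\,\mathcal Dv]\le C\beta\,(\E f^2)^{1/2}.\qedhere
\]
\end{proof}

The second lemma shows that test functions of bounded degree detect all of $\cL$.

\begin{lemma}\label{lem.gap}
There are constants $k_0$ and $\gamma>0$ such that $\sum_a\langle B,M_a\rangle^2\ge\gamma^2\|B\|_\F^2$ for every $B\in\cL$. Hence $\cM$ has range $\cL$, and its nonzero singular values are at least $\gamma$.
\end{lemma}

\begin{proof}
Write $B=W^TB_0W$ with $B_0\in\cL_G$, and let $B'$ be the orthogonal projection of $WBW^T$ onto $\cL_G$. Then
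\[
\|B\|_\F^2=\langle WBW^T,B_0\rangle=\langle B',B_0\rangle\le C\|B'\|_\F\|B\|_\F .
\]
So $\|B\|_\F\le C\|B'\|_\F$, and we may normalize to $\|B'\|_\F=1$. Let $Y(s)=\langle B',\nabla^2F(s)\rangle$, so that $Y(S)=\langle B,H(X)\rangle$.

By (A1) and \eqref{eq.local}, $|\nabla Y|$ and $\|\nabla^2Y\|_\F$ are bounded by $C$. Apply (A3), and then \eqref{eq.div} for $S$ with $v=\nabla Y$. This gives
\[
1/K\le\E|\nabla Y|^2=\E[(Y-\E Y)\,\mathcal Dv]\le C(\Var Y)^{1/2}.
\]
Thus $\Var Y\ge c$.

In the sum $Y=\sum_Q\sum_{i,j\in Q}B'_{ij}\partial_i\partial_jf_Q$, subtract from each $\partial_i\partial_jf_Q$ its value at zero, and replace the result by the polynomial from Lemma~\ref{lem.poly} with accuracy $\theta_0$. Call the resulting polynomial $g$. By (A2) and \eqref{eq.local}, $\Var(g-Y)\le C\theta_0^2$. Fix the constant $\theta_0$ so that this is at most $\Var(Y)/4$. This determines $k_0$, and it gives $\Cov(g,Y)\ge\Var(Y)/2\ge c$.

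As a function of $x$, write $g=\alpha^Tm+\text{constant}$. By \eqref{eq.local}, $\alpha^T\Gamma\alpha=\E|\nabla_xg|^2\le C$. Since $B'$ has at most $rd$ nonzero entries, $|\alpha|\le C\sum_{i,j}|B'_{ij}|\le C\sqrt d$. By \eqref{eq.gram}, the vector $\beta=\hat\Gamma^{1/2}\alpha$ satisfies $|\beta|\le C$. Since $\alpha^Tm=\sum_a\beta_ag_a$, we conclude that
\[
c\le\Cov(g,Y)=\sum_a\beta_a\langle B,M_a\rangle\le C\Bigl(\sum_a\langle B,M_a\rangle^2\Bigr)^{1/2}.\qedhere
\]
\end{proof}

Let $E=\hat\cM-\cM$. Apply Lemma~\ref{lem.bessel} to each coordinate of $\hat\psi-\psi$, and note that taking symmetric parts does not increase the Frobenius norm. The $g_a$ and the entries of $\nabla\hat\psi$ have polynomial fourth moments, because $\hat\Gamma\succeq I/d$ and $\|\hat\Theta\|_\F\le R$. So Chebyshev's inequality controls the sample covariances. For polynomial $n$, with probability at least $1-\tau/2$, we obtain
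\begin{equation}\label{eq.E}
\|E\|_\F^2\le C\,\E|\hat\psi-\psi|^2+\gamma^2\tau/8 .
\end{equation}

It remains to compare the projectors, which we do as in \citet{Wedin}. We can write $\hat P=\hat\cM Z$ with $\|Z\|\le2/\gamma$. Since $P^\perp\hat\cM=P^\perp E$, it follows that $\|P^\perp\hat P\|_\F\le2\|E\|_\F/\gamma$.

Let $P_0$ and $\hat P_0$ be the right singular projectors corresponding to $P$ and $\hat P$, and let $\cM^+$ be the pseudoinverse of $\cM$. Then
\[
\hat P^\perp P=\hat P^\perp\cM\cM^+=(\hat P^\perp\hat\cM)(\hat P_0^\perp P_0)\cM^+-\hat P^\perp E\cM^+ .
\]
Since $\|\hat P^\perp\hat\cM\|\le\gamma/2$ and $\|\cM^+\|\le1/\gamma$, we get
\[
\|\hat P^\perp P\|_\F\le\tfrac12\|\hat P_0^\perp P_0\|_\F+\|E\|_\F/\gamma .
\]
The same argument for the adjoints gives this inequality with the left and right projectors exchanged. Combining the two, $\|\hat P^\perp P\|_\F\le2\|E\|_\F/\gamma$. Therefore
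\[
\|\hat P-P\|_\F^2=\|P^\perp\hat P\|_\F^2+\|\hat P^\perp P\|_\F^2\le8\|E\|_\F^2/\gamma^2,
\]
and the lemma follows from \eqref{eq.E}. \qed

\subsection{Proof of Lemma \ref{lem.list}}

\paragraph{Dividing the error among the cliques.}
Let $e_1,\ldots,e_d$ be the standard basis of $\R^d$. For a linear map $L$ on $\mathbb S^d$ and a vector $u$, define
\[
\|L\|_u^2=\sum_{l=1}^d\|L(u\odot e_l)\|_\F^2 .
\]
This is a positive semidefinite quadratic form in $u$, with trace $\|L\|_\F^2$. By Cauchy--Schwarz, $\|L(u\odot z)\|_\F\le\|L\|_u|z|$.

Let $D=\hat P-P$, and let $\delta_Q$ be the maximum of $\|D\|_u$ over unit vectors $u\in U_Q$. Such a vector is a combination of the $w_i$, $i\in Q$, with bounded coefficients. Hence
\begin{equation}\label{eq.sumdelta}
\sum_Q\delta_Q^2\le C\sum_i\|D\|_{w_i}^2\le C\|W\|^2\|D\|_\F^2\le C\|D\|_\F^2 .
\end{equation}
We show that, with probability at least $1-\tau$, every clique satisfies
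\begin{equation}\label{eq.goal}
\ell_Q\le\max\{C\delta_Q,\ 2^{-t_*}\}.
\end{equation}
Since $|\cQ|4^{-t_*}\le\tau$, the lemma then follows from \eqref{eq.sumdelta}. If $\delta_Q>\rho/6$, then \eqref{eq.goal} holds because $\ell_Q\le1$. So fix $Q$ with $\delta=\delta_Q\le\rho/6$, fix $i\in Q$, and write $y=y_{Q,i}$.

\paragraph{A local error bound.}
We claim that there is a constant $c_2\in(0,1]$ such that
\begin{equation}\label{eq.transverse}
\|P^\perp(u\odot\zeta)\|_\F\ge c_2|\zeta|\qquad\text{for all }u\in\mathcal B_{Q,i}\text{ and }\zeta\perp U_Q .
\end{equation}
Write $u=W^T\alpha$ and $\zeta=W^T\beta$. The left side is at least $c\dist(\alpha\odot\beta,\cL_G)$. Because $Q$ is maximal, each $l\notin Q$ has a non-neighbor $j\in Q$. The $(j,l)$ entry of $\alpha\odot\beta$ is $\alpha_j\beta_l/2$, and $\alpha_j\ge c_0$ by (B1). So the distance is at least $c|\beta_{V\setminus Q}|$. On the other hand, $|\zeta|=\dist(\zeta,U_Q)\le C|\beta_{V\setminus Q}|$. This proves \eqref{eq.transverse}.

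Now let $v=u+\zeta$, with $u$ and $\zeta$ as above and $|\zeta|\le c_2$. We have $\hat P^\perp=P^\perp-D$, $uu^T\in\cL$ and $|u|\le2$. Hence $\|\hat P^\perp(uu^T)\|_\F\le4\delta$ and $\|D(u\odot\zeta)\|_\F\le2\delta$. Expanding $vv^T$ gives
\begin{equation}\label{eq.errorbound}
\|\hat P^\perp(vv^T)\|_\F\ge2c_2|\zeta|-8\delta-|\zeta|^2\ge c_2|\zeta|-8\delta .
\end{equation}

\paragraph{Convergence from a nearby start.}
Set $\rho=\min\{\rho_0/3,c_2/8\}$ and $r_t=2^{-t}\rho$. Suppose that $|v_0-y|\le\rho$. The steps in \eqref{eq.newton} have total length at most $2\rho$, so all iterates are within $3\rho$ of $y$. Write $v_t=u_t+\zeta_t$ with $u_t\in U_Q$ and $\zeta_t\perp U_Q$. Then $u_t\in\mathcal B_{Q,i}$ and $|\zeta_t|\le c_2$ for all $t$, and $|\zeta_0|\le r_0$.

Suppose that $|\zeta_t|\le r_t$. Then $z=-\zeta_t$ is feasible in \eqref{eq.newton}. Since
\[
v_tv_t^T-2v_t\odot\zeta_t=u_tu_t^T-\zeta_t\zeta_t^T,
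\]
the minimum there is at most $4\delta+r_t^2$. Adding the term $z_tz_t^T$ gives $\|\hat P^\perp(v_{t+1}v_{t+1}^T)\|_\F\le4\delta+2r_t^2$. By \eqref{eq.errorbound},
\[
|\zeta_{t+1}|\le\frac{12\delta+2r_t^2}{c_2}\le\frac{12\delta}{c_2}+\frac{r_t}4 .
\]
This is at most $r_{t+1}$ as long as $r_t\ge48\delta/c_2$. Consider the first $t$ at which that condition fails, or $t=t_*$ if it does not fail earlier. For this $t$ we have $\dist(v_t,\mathcal B_{Q,i})\le\max\{48\delta/c_2,2^{-t_*}\}$.

\paragraph{Obtaining a nearby start.}
Let $\Omega=\sum_aB_a^2$. Then
\[
y^T\Omega y=\sum_{a,l}\langle B_a,y\odot e_l\rangle^2=\|\hat P\|_y^2 .
\]
In the same way, $\|P\|_y$ is the Frobenius norm of the map $B\mapsto By$ from $\cL$ to $\R^d$. Using the standard orthonormal basis of $\cL_G$, the map $B_0\mapsto B_0z$ on $\cL_G$ has squared Frobenius norm at most $(1+\Delta/2)|z|^2$. Since $(W^TB_0W)y=W^TB_0(Wy)$, and $W$ and $W^{-1}$ are bounded, it follows that $\|P\|_y\le C$. Thus $\|\hat P\|_y\le\|P\|_y+\delta\le C_1$ for a constant $C_1$. By the definition of $\Pi$,
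\[
|y-\Pi y|\le C_1/b .
\]

Let $Z=\Pi\hat P(\Xi)\Pi$. This is a Gaussian series with coefficients $\Pi B_a\Pi$, and
\[
\sum_a(\Pi B_a\Pi)^2\preceq\Pi\Omega\Pi\preceq b^2I .
\]
By (I2), $\E\|Z\|\le bs_d$, where $s_d=\sqrt{2\log2d}$.

Write $\Xi=\xi\,yy^T+\Xi'$, where $\xi=\langle\Xi,yy^T\rangle$ is standard normal and independent of $\Xi'$. Then
\[
Z=\xi\,\Pi\hat P(yy^T)\Pi+Z',\qquad Z'=\E[Z\mid\Xi'] .
\]
By the inequalities of Jensen and Markov, $\|Z'\|\le2bs_d$ with probability at least $1/2$. Independently, $\xi\ge b^2s_d$ with probability at least $c(2d)^{-2b^4}$. When both events occur, the identity $\hat P(yy^T)=yy^T+D(yy^T)$ gives
\[
\|Z/\xi-yy^T\|\le\delta+2C_1/b+2/b .
\]
Take $b=12(C_1+1)/\rho$. The right side is then at most $\rho/3$, and by (I3) one of the two starting vectors is within $\rho$ of $y$.

Each draw thus succeeds for the pair $(Q,i)$ with probability at least $d^{-C}$. There are at most $2^\Delta d$ pairs. After $d^C\log(d/\tau)$ draws, all pairs with $\delta_Q\le\rho/6$ have succeeded with probability at least $1-\tau$. This proves \eqref{eq.goal}. \qed

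\subsection{Proof of Lemma \ref{lem.assemble}}

Put $\eta_1=\sqrt{d\eta}$. By the hypothesis $\eta\le c/d$, we may take $\eta_1$ smaller than any given constant. If $i\in J\setminus J'$, then $w_i/|w_i|$ is at distance at least $(\|W\|\|W^{-1}\|)^{-1}$ from $U_{J'}$. Choose $c_1$ so that this is at least $2c_1$. Then, for subspaces within $C\eta_1$ of $U_J$ and $U_{J'}$, almost containment holds exactly when $J\subset J'$.

\paragraph{The candidates.}
Since $\ell_Q\le\eta$, property (B2) shows that some tuple considered in (a) spans a subspace within $C\eta$ of $U_Q$. This subspace passes the test, because $u\odot v\in\cL$ for all $u,v\in U_Q$.

Conversely, let $U$ be any candidate, and let $\Pi'$ be the projector onto $W^{-T}U$. By bilinearity, $\dist(\alpha\odot\beta,\cL_G)\le C\eta$ for all unit vectors $\alpha,\beta\in W^{-T}U$. Let $t_i=|\Pi'e_i|$. For distinct nonadjacent $i$ and $j$ with $t_it_j>0$, take $\alpha=\Pi'e_i/t_i$ and $\beta=\Pi'e_j/t_j$. Then
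\[
2(\alpha\odot\beta)_{ij}=t_it_j+\frac{(\Pi'_{ij})^2}{t_it_j}\ge t_it_j .
\]
So $t_it_j\le C_2\eta$ for a constant $C_2$. The vertices with $t_i^2>C_2\eta$ therefore form a clique, which lies in some $Q\in\cQ$. We have $\sum_{i\notin Q}t_i^2\le C_2d\eta$. Hence every unit vector of $U$ is within $C\eta_1$ of $U_Q$. In particular $\dim U\le|Q|$, and if equality holds then $U$ is within $C\eta_1$ of $U_Q$.

It follows by induction along the scan that (b) keeps exactly one approximation of each $U_Q$, and nothing else. Indeed, distinct maximal cliques are not nested. So a candidate with $\dim U=|Q|$ is discarded exactly when an approximation of the same $U_Q$ has already been kept. A candidate with $\dim U<|Q|$ is scanned after such an approximation has been kept, and is discarded.

\paragraph{The intersections.}
Let $\cJ$ be the family of nonempty intersections of maximal cliques. Each $J\in\cJ$ can be written as $Q_1\cap\cdots\cap Q_j$ with $j\le r$, since cliques have at most $r$ vertices. Let $\Pi_J$ be the projector onto $U_J$. For any $j\le r$ maximal cliques with intersection $J$, possibly empty, the matrix
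\begin{equation}\label{eq.cap}
\sum_{l=1}^j(I-\Pi_{Q_l})
\end{equation}
has kernel $U_J$. Its other eigenvalues are at least $c$, because for $u=W^T\beta$,
\[
\sum_l\dist(u,U_{Q_l})^2\ge c\sum_l|\beta_{V\setminus Q_l}|^2\ge c|\beta_{V\setminus J}|^2\ge c\dist(u,U_J)^2 .
\]
Substitute the estimated projectors in \eqref{eq.cap} and apply (I3). This yields every $U_J$, $J\in\cJ$, to accuracy $C\eta_1$. Duplicates and inclusions are detected correctly by the choice of $c_1$.

For $J\in\cJ$, let $J^-$ be the union of the members of $\cJ$ properly contained in $J$. Let $N_J$ be the orthogonal complement of $U_{J^-}$ in $U_J$. The matrix
\begin{equation}\label{eq.minus}
I-\Pi_J+\sum_{J'\in\cJ,\ J'\subsetneq J}\Pi_{J'}
\end{equation}
vanishes on $N_J$, is the identity on $U_J^\perp$, and preserves $U_{J^-}$. For nonzero $u\in U_{J^-}$, its quadratic form is at least $\max_{i\in J^-}(w_i^Tu)^2/|w_i|^2\ge c|u|^2$. The sum has at most $2^r$ terms. So (I3) yields each $N_J$ to accuracy $C\eta_1$.

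\paragraph{The output.}
We have $J\setminus J^-=\{i:J_i=J\}$. These sets partition $V$, and $\dim N_J=|J\setminus J^-|$. Thus (d) produces $d$ rows, and we label those that come from $J$ by the elements of $J\setminus J^-$. They are within $C\eta_1$ of an orthonormal basis $(w_i')_{i\in J\setminus J^-}$ of $N_J$. Let $W'$ have rows $w_i'$, and put $T=W'W^{-1}$. Then
\[
\|\hat WW^{-1}-T\|_\F\le C\sqrt d\,\eta_1=Cd\sqrt\eta .
\]

Since $w_i'$ is a unit vector in $U_{J_i}$, the entries of $T$ are bounded, and $T_{ij}=0$ unless $j\in J_i$. We claim that every unit vector in $U_J$, $J\in\cJ$, is a combination of the $w_i'$, $i\in J$, with bounded coefficients. This follows by induction on $|J|\le r$. The component in $N_J$ is such a combination. The component in $U_{J^-}$ is a bounded combination of the $w_j$, $j\in J^-$, and each of these lies in a smaller space $U_{J_j}$. Applying the claim to $w_i\in U_{J_i}$ shows that $T$ is invertible, and that $T^{-1}$ has bounded entries with the same zero pattern. Both matrices have at most $r$ nonzero entries in each row and column, so their operator norms are bounded.

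Finally, distinct vertices $i$ and $j$ are adjacent exactly when some maximal clique contains both $J_i$ and $J_j$. Hence $\hat G=G$. \qed

\subsection{Proof of Proposition \ref{prop.example}}

In a forest, the $i$th expression in (A3) is
\[
B_{ii}\partial_i^3F+\sum_{j\sim i}\bigl(2B_{ij}\partial_i^2\partial_jF+B_{jj}\partial_i\partial_j^2F\bigr).
\]
Under the hypothesis of (a), its mean square is at least $K^{-1}\sum_jB_{ij}^2$. Summing over $i$ proves (a).

In (b), constants may depend on $\Delta$ and $\lambda$. Condition (A1) is clear, after assigning each vertex term and edge term to a maximal clique that contains it. For small perturbations $\nabla^2F\succeq I/2$, which gives (A2).

Let $J$ consist of a vertex and its neighbors. We first show that the density of $S_J$ is at least $c$ on the cube $\E S_J+[-\pi,\pi]^J$. By Markov's inequality, the set
\[
\mathcal A=\{s:|s_J-\E S_J|\le C,\ |\nabla_JF(s)|\le C\}
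\]
has probability at least $1/2$. For $s\in\mathcal A$ and $y$ in the cube, Taylor's theorem gives $e^{-F(y,s_{V\setminus J})}\ge ce^{-F(s)}$. Integrate this over $s\in\mathcal A$. Since $s_J$ ranges over a ball of bounded volume, the left side integrates to at most $C$ times the density of $S_J$ at $y$. The right side integrates to at least $c/2$, which proves the lower bound.

It is therefore enough to check (A3) with $S$ replaced by a uniform vector on $\E S+[-\pi,\pi]^d$. When all $h_Q$ vanish, the $i$th expression is
\[
B_{ii}\sin s_i+\lambda\sum_{j\sim i}(B_{ii}+B_{jj}-2B_{ij})\sin(s_i-s_j).
\]
On any cube of side $2\pi$ these sines are orthogonal, each with mean square $1/2$. So the sum over $i$ of the mean squares equals
\[
\frac12\sum_iB_{ii}^2+\lambda^2\sum_{\{i,j\}:\,i\sim j}(B_{ii}+B_{jj}-2B_{ij})^2\ge c\|B\|_\F^2 .
\]
By \eqref{eq.local}, perturbations with third derivatives bounded by $a$ change the square root of the left side by at most $Ca\|B\|_\F$. This proves (A3) for small $a$. \qed

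\subsection{Proof of Corollary \ref{cor.density}}

Apply Theorem~\ref{thm.main} with accuracy $\epsilon'$, and condition on its success. Let $Y'=TS$, and let $p'=e^{-F'}$ be its density. Then $p'$ factors over $G$, and $\|\nabla^2F'\|\le C$. The coordinates of $Y'$ and of $\nabla F'(Y')$ have bounded second moments. Also $Y=(I+E)Y'$ with $\|E\|\le C\epsilon'$, and we take $\epsilon'$ small enough that $\|E\|\le1/2$.

Let $p_t$ be the density of $(I+tE)Y'$, and let $E_t=(I+tE)^{-1}E$. Differentiating the change of variables formula gives
\[
\|\partial_tp_t\|_1=\E\bigl|\nabla F'(Y')^TE_tY'-\tr E_t\bigr|\le Cd\epsilon'\qquad(0\le t\le1).
\]
So the density $p_1$ of $Y$ satisfies $\|p_1-p'\|_1\le Cd\epsilon'$.

Let $p_i'$ be the univariate or bivariate marginal of $p'$ that corresponds to $q_i$. The moment bound on $\nabla F'$ gives $\int|\nabla p_i'|\le C$. Averaging $p_i'$ over bins of width $h\le1$ therefore changes it by at most $Ch$ in $L_1$. To bound the sampling error, apply Cauchy--Schwarz to the bins that meet a ball of radius $L\ge1$, and Chebyshev's inequality to the mass outside the ball. This gives
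\begin{equation}\label{eq.hist}
\E\|q_i-p_i'\|_1\le C\Bigl(d\epsilon'+h+L^{-2}+\frac{L}{h\sqrt n}\Bigr).
\end{equation}

Order the vertices so that parents precede children. Replace the conditional densities of $p'$ by those of $q$ one at a time, starting from the last vertex. At a root, the $L_1$ change is $\|q_i-p_i'\|_1$. At any other vertex it is
\[
\int p'(y_{\pi(i)})\,\bigl\|q_i(\cdot\mid y_{\pi(i)})-p'(\cdot\mid y_{\pi(i)})\bigr\|_1\,dy_{\pi(i)}\le2\|q_i-p_i'\|_1 .
\]
The $L_1$ distance is invariant under invertible affine maps. So the error of $\hat p$ equals
\[
\|q-p_1\|_1\le Cd\epsilon'+2\sum_i\|q_i-p_i'\|_1 .
\]
Choose $\epsilon'$, $h$, $L$ and $n$ so that each term in \eqref{eq.hist} is at most $c\epsilon^2/d$. This requires only $(d/\epsilon)^C$ observations and operations, and Markov's inequality completes the proof. \qed

\end{document}
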